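\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\dist}{dist}

\title{When the PDHGM can be accelerated\\ on strongly convex subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether the primal-dual method of Chambolle and Pock can be fully accelerated on imaging problems that are only partially strongly convex, while keeping its iterations local and of linear cost. The answer depends on whether level sets in the null space of the forward operator percolate. If no large flat region can hide from the data, block-diagonal step length operators give the rate $O(1/N^2)$, uniformly in the image size. We obtain this rate for total variation deblurring with almost every kernel, and for inpainting below the site percolation threshold. In contrast, no local method improves on $1/N$ for total generalised variation denoising, for horizontal motion deblurring, or for weighted anisotropic inpainting above the threshold.
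\end{abstract}

\section{Introduction}

Consider the saddle-point problem
\[
    \min_x \max_y\ G(x)+\iprod{Kx}{y}-F^*(y),
\]
where $G$ and $F^*$ are convex and $K$ is linear. The method of Chambolle and Pock \cite{cp11}, known as the PDHGM, solves it at the rate $O(1/N)$. When $G$ is strongly convex, the rate can be raised to $O(1/N^2)$. In image processing, however, we usually have $G(x)=\frac12\norm{Ax-f}^2$ for an operator $A$ with no bounded inverse. Then $G$ is strongly convex only in the directions that $A$ sees. Valkonen and Pock \cite{vp} asked whether this part of the solution can be computed at the accelerated rate. Using step length operators, they obtained the mixed rate $O(1/N^2)+O(1/N)$. Their examples include total variation (TV) deblurring and inpainting, and total generalised variation (TGV$^2$) denoising. Can the term $O(1/N)$ be removed on these problems?

We answer this question under the rules that make the PDHGM suitable for large images. The error is measured per pixel, constants may not depend on the image size, and an iteration may only exchange information between nearby pixels. The method is otherwise arbitrary. The best rates are then as follows.

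\begin{center}
\begin{tabular}{lll}
Problem & Rate & Theorem\\ \hline
TV deconvolution of signals, any kernel with non-zero sum & $\Theta(1/N^2)$ & \ref{thm:generic}\\
TV deblurring of images, almost every kernel & $\Theta(1/N^2)$ & \ref{thm:generic}\\
Anisotropic TV deblurring, a spectral zero on an axis & $\Theta(1/N)$ & \ref{thm:axis}\\
Isotropic TV deblurring, horizontal motion blur & $\Theta(1/N)$ & \ref{thm:motion}\\
Weighted TV inpainting, subcritical random mask & $O(1/N^2)$ & \ref{thm:inpainting}\\
Weighted anisotropic TV inpainting, supercritical mask & $\Theta(1/N)$ & \ref{thm:inpainting}\\
TGV$^2$ denoising with $\beta>\alpha/2$ & $\Theta(1/N)$ & \ref{thm:tgv}
\end{tabular}
\end{center}

The reason for the two rates is geometric. Total variation makes a connected flat region move as one piece. If an element of the null space of $A$ is a non-zero constant on a long thin region, then this region moves at no cost. It carries a change in the data undamped from one end to the other, and no local method can keep up. Our main positive result says that when such regions are excluded, in the quantitative sense \eqref{eq:visible} below, partial strong convexity gives the same rate as full strong convexity.

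To our knowledge, earlier size-independent rates for local methods on these problems all contain a term $O(1/N)$. This is so for the blockwise extension \cite{valkonen-block} of \cite{vp}, and for the method of Chen, Lan and Ouyang \cite{clo}. The $O(1/N^2)$ rate of Beck and Teboulle \cite{bt} for deblurring counts a complete denoising problem as one step. Local linear rates \cite{lfp} have constants that depend on the instance. On the negative side, Ouyang and Xu \cite{ox} prove $1/N$ oracle lower bounds with specially designed operators. We keep the imaging model fixed and vary only its data. Arguments based on a finite speed of information are standard in distributed computing \cite{linial,scaman}, and the range of influence of the data is related to algorithmic cost in \cite{kpr,rt}.

Our algorithm combines several existing ideas. Step length operators, and the exchange of missing strong convexity for a penalty, come from \cite{vp}. The weights are those of the lagged diffusivity method \cite{vo}. The smoothing amounts to a logarithmic barrier on the dual variable, as used within splitting methods in \cite{valkonen-interior,abip,zcv}. Bubeck et al.~\cite{bcll} freeze a reweighted preconditioner during each stage of a homotopy for $\ell^p$ regression, with an iteration count that grows with the dimension. Diagonal and adaptive graph preconditioners for total variation appear in \cite{pc11} and \cite{ye}.

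In Section \ref{sec:general} we derive a reweighted PDHGM, and prove the rate $O(1/N^2)$ under an abstract condition on its step length operator. In Section \ref{sec:block} we satisfy this condition with blocks of bounded size. Section \ref{sec:special} contains the upper and lower bounds for deblurring and inpainting. In Section \ref{sec:examples} we treat motion deblurring and TGV$^2$ denoising, where the $O(1/N)$ term of \cite{vp} turns out to be necessary. A reader who only wants the accelerated method needs Algorithm \ref{alg:main} and Theorem \ref{thm:visible}.

\section{A reweighted primal-dual method}
\label{sec:general}

\subsection{Background}

We work on the periodic grid $\Omega=(\Z/s\Z)^d$ with $n=s^d$ pixels, where $s$ is large. Distances are taken in the maximum norm. For an edge $e$ between nearest neighbours, $\nabla_e x$ is the forward difference of $x\in\R^\Omega$ along $e$. The edges are divided into groups $j=1,\dots,m$. For \emph{anisotropic} TV each edge is a group. For \emph{isotropic} TV the $d$ forward edges at a pixel form a group. Writing $\nabla_j x$ for the vector of differences in a group, and $|\cdot|$ for the Euclidean norm, we study
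\begin{equation}
    \label{eq:problem}\tag{P}
    \min_{x\in\R^\Omega}\ J(x):=\frac12\norm{Ax-f}^2+\sum_{j=1}^m\alpha_j|\nabla_j x|.
\end{equation}
Unless we say otherwise, results hold for both kinds of TV. The matrix $A\in\R^{\Omega\times\Omega}$ satisfies $\norm{A}\le1$, and $A_{pq}=0$ whenever $\dist(p,q)>\rho$.

We call the data $(f,\alpha)$ \emph{admissible} if $|f_p|\le1$ and $0\le\alpha_j\le1$, and some minimiser $\hat x$ satisfies $|\hat x_p|\le1$ and $|\nabla_j\hat x|\le1$, for all $p$ and $j$. Scaling $f$ and $\alpha$ by a common factor scales $\hat x$ by the same factor. Admissibility thus stands for an a priori pointwise bound on the solution.

Set $K_0:=A$ and $b_0:=f$, and for $j\ge1$ set $K_j:=\alpha_j\nabla_j$ and $b_j:=0$. Let $K$ and $b$ stack these blocks, and let $\hat z:=K\hat x-b$. Optimality of $\hat x$ means that there is $\hat y$ with
\begin{equation}
    \label{eq:oc}\tag{OC}
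    K^*\hat y=0,\qquad \hat y_0=\hat z_0,\qquad
    |\hat y_j|\le1,\quad \iprod{\hat y_j}{\hat z_j}=|\hat z_j|\quad(j\ge1).
\end{equation}
Consequently
\begin{equation}
    \label{eq:gap}
    J(x)-J(\hat x)=\frac12\norm{A(x-\hat x)}^2+\sum_{j\ge1}\bigl(|K_jx|-\iprod{\hat y_j}{K_jx}\bigr),
\end{equation}
and all terms on the right are non-negative. In particular $A\hat x$ is unique. It is the strongly convex part of the solution. We prove rates for $J(x)-J(\hat x)$ and lower bounds for $\norm{A(x-\hat x)}^2$.

A method has \emph{radius $r$} if its output $x_p$ at each pixel $p$ depends only on the data within distance $r$ of $p$. The rule may depend in any way on $p$, $s$, and $A$, and its cost is not restricted. Thus $N$ iterations of any scheme built from pointwise maps and bounded stencils have radius $O(N)$. The best error per pixel is
\[
    \Err(r):=\limsup_{s\to\infty}\ \inf_{\text{methods of radius }r}\ \sup_{\text{admissible data}}\ \frac1n\norm{A(x-\hat x)}^2 .
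\]
Throughout, $c$ and $C$ are positive constants independent of $r$, $N$, $s$, and the data. The PDHGM with an explicit step on the quadratic term is local, and its ergodic estimate \cite[Theorem 1]{cp16} gives $J(x)-J(\hat x)\le Cn/N$. Hence always
\begin{equation}
    \label{eq:basic-rate}
    \Err(r)\le C/r .
\end{equation}

\subsection{Partial monotonicity with variable weights}

A norm is neither smooth nor strongly convex. We can nevertheless introduce both properties at a small penalty, if we let their factors depend on the point. For $\lambda\in(0,1]$ set
\[
    \eta_\lambda(z):=(1-\lambda^2)|z|+\lambda^2 .
\]
For $j\ge1$ and $\eta>0$, define the jointly convex, non-negative function
\begin{equation}
    \label{eq:D}
    D_j(z,\eta):=\frac{|z|^2}{2\eta}+\frac\eta2-\iprod{\hat y_j}{z}
    =\frac{|z-\eta\hat y_j|^2}{2\eta}+\frac\eta2\bigl(1-|\hat y_j|^2\bigr).
\end{equation}
For the data block we always take $\eta_0=1$, and set $D_0(z,1):=\frac12\norm{z-\hat z_0}^2$.

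\begin{lemma}
\label{lem:mono}
Let $j\ge1$ and $|\hat z_j|\le1$. For any $z$, put $\eta=\eta_\lambda(z)$ and $y=z/\eta$. Then
\[
    \iprod{z-\hat z_j}{y-\hat y_j}\ge D_j(z,\eta)+\frac{\lambda^2}{2\eta}|z-\hat z_j|^2-\lambda^2 .
\]
\end{lemma}

\begin{proof}
By $z=\eta y$ and \eqref{eq:oc}, the left-hand side minus the first two terms on the right equals
\[
    \frac\eta2\Bigl((1-\lambda^2)|y|^2-1\Bigr)
    +\Bigl(|\hat z_j|-(1-\lambda^2)\iprod{\hat z_j}{y}-\frac{\lambda^2|\hat z_j|^2}{2\eta}\Bigr).
\]
We have $(1-\lambda^2)|y|=1-\lambda^2/\eta$. The first term is therefore at least $\frac\eta2((1-\lambda^2/\eta)^2-1)\ge-\lambda^2$. The second is at least $\lambda^2\eta^{-1}|\hat z_j|(1-|\hat z_j|/2)\ge0$.
\end{proof}

With $\sigma=\lambda/\eta$, the lemma provides the quadratic gain $\frac\lambda2(\sigma^{-1}|y-\hat y_j|^2+\sigma|z-\hat z_j|^2)$ for the penalty $\lambda^2$. This suggests the dual step length $\sigma$, and $O(1/\lambda)$ iterations for accuracy $\lambda^2$.

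\subsection{The algorithm}

The state of the method is a triple $\omega=(x,z,\eta)$, where $z$ approximates $Kx-b$ and $\eta=(\eta_j)_{j\ge0}$ are positive weights. Given $\eta$ and $\lambda$, we need a symmetric matrix $B$ such that, for a fixed integer $\kappa\ge1$,
\begin{equation}
    \label{eq:sandwich}\tag{C}
    S\le B\le\kappa\bigl(S+\lambda^{-2}A^*A\bigr),
    \qquad\text{where}\quad S:=I+\sum_{j\ge1}\eta_j^{-1}K_j^*K_j .
\end{equation}
The inverse of $S$ is not local. Partial strong convexity contributes the term $\lambda^{-2}A^*A$, which will leave room for a local choice of $B^{-1}$.

\begin{algorithm}[Reweighted PDHGM]
\label{alg:main}
Start from $x=0$, $z=-b$, and $\eta_j=1$ for all $j$. For each stage $k=0,1,2,\dots$, do the following.
\begin{enumerate}
\item Set $\lambda:=2^{-k}$, $\nu:=320\kappa/\lambda$, and $\Sigma:=\operatorname{diag}(\lambda/\eta_j)_{j\ge0}$. Choose $B$ satisfying \eqref{eq:sandwich}.
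\item Set $x^0:=x$ and $y_j^0:=z_j/\eta_j$. For $i=0,\dots,\nu-1$, solve
\begin{align*}
    x^{i+1}&=x^i-(2\lambda B)^{-1}(K^*y^i+\lambda^2x^i),\\
    y^{i+1}+\Sigma z^{i+1}&=y^i+\Sigma\bigl(K(2x^{i+1}-x^i)-b\bigr),
\end{align*}
where $y_j^{i+1}=z_j^{i+1}/\eta_j^{i+1}$, with $\eta_0^{i+1}=1$ and $\eta_j^{i+1}=\eta_\lambda(z_j^{i+1})$ for $j\ge1$.
\item Let $\tilde\omega$ be the mean of $\omega^i=(x^i,z^i,\eta^i)$ over $i=1,\dots,\nu$. Replace $\omega$ by $\frac1{16}\omega+\frac{15}{16}\tilde\omega$.
\end{enumerate}
\end{algorithm}

The dual update is pointwise. For $j\ge1$, the vector $z_j^{i+1}$ has the direction of the right-hand side, and its length is the unique non-negative root of an equation of degree at most two. By induction, $\eta_j\ge\lambda^2$ at the start of every stage.

\subsection{The convergence estimate}

\begin{theorem}
\label{thm:main}
Let the data be admissible, and suppose \eqref{eq:sandwich} holds at every stage. After $k$ stages, which take $N<320\kappa\,2^k$ iterations in total, the state of Algorithm \ref{alg:main} satisfies
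\begin{equation}
    \label{eq:rate}
    \frac12\norm{A(x-\hat x)}^2\le J(x)-J(\hat x)\le 64(d+1)\,4^{-k}n .
\end{equation}
\end{theorem}

\begin{remark}
The right-hand side is $O(\kappa^2n/N^2)$. We have made no attempt to optimise the numerical constants.
\end{remark}

\begin{proof}
For a state $\omega$, let $v:=Kx-b-z$ be its residual, and define
\[
    \Phi_\lambda(\omega):=\frac{\lambda^2}2\norm{x-\hat x}^2+\sum_{j\ge0}D_j(z_j,\eta_j)
    +\frac{\lambda^2}2\sum_{j\ge1}\frac{|z_j-\hat z_j|^2}{\eta_j},
    \qquad
    R(\omega):=\frac12\sum_{j\ge0}\frac{|v_j|^2}{\eta_j}.
\]
The function $\Phi_\lambda$ is convex and non-negative in $\omega$, and non-decreasing in $\lambda$. Put $\Psi_\lambda:=\Phi_\lambda+R$ and $C_0:=(d+1)n$. We have $|z|\le|z|^2/(2\eta)+\eta/2$, and \eqref{eq:D} gives $D_j(z+v,\eta)\le2D_j(z,\eta)+|v|^2/\eta$, which also holds for $j=0$. So \eqref{eq:gap} implies
\begin{equation}
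    \label{eq:J-Psi}
    J(x)-J(\hat x)\le\sum_{j\ge0}D_j(z_j+v_j,\eta_j)\le2\Psi_\lambda(\omega).
\end{equation}

Fix a stage with initial state $\omega$, and abbreviate $\Psi=\Psi_\lambda(\omega)$. We use the proximal point form of the PDHGM \cite{hy}. Let $T^{-1}:=2\lambda B-\lambda^2I$. Since $B\ge S\ge I\ge A^*A$, we have $T^{-1}\ge\lambda S\ge K^*\Sigma K$. For $u=(x,y)$, the matrix
\[
    M:=\begin{pmatrix}T^{-1}&-K^*\\-K&\Sigma^{-1}\end{pmatrix}
\]
therefore satisfies
\begin{equation}
    \label{eq:M}
    \norm{Kx-\Sigma^{-1}y}_\Sigma^2\le\norm{u}_M^2\le2\norm{x}_{T^{-1}}^2+2\norm{y}_{\Sigma^{-1}}^2,
\end{equation}
where $\norm{u}_M^2=\iprod{Mu}{u}$. The two updates of the algorithm read
\begin{equation}
    \label{eq:pp}
    M(u^i-u^{i+1})=\bigl(K^*y^{i+1}+\lambda^2x^{i+1},\ z^{i+1}-Kx^{i+1}+b\bigr).
\end{equation}
We pair this with $u^{i+1}-\hat u$. Using $M\ge0$, \eqref{eq:oc}, Lemma \ref{lem:mono}, and $m+\frac12\norm{\hat x}^2\le C_0$, we get
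\begin{equation}
\label{eq:descent}
\begin{split}
    \tfrac12\norm{u^i-\hat u}_M^2-\tfrac12\norm{u^{i+1}-\hat u}_M^2
    &\ge\lambda^2\iprod{x^{i+1}}{x^{i+1}-\hat x}+\iprod{z^{i+1}-\hat z}{y^{i+1}-\hat y}\\
    &\ge\Phi_\lambda(\omega^{i+1})-\lambda^2C_0 .
\end{split}
\end{equation}

Next we bound the initial distance. Since $K(x-\hat x)=z-\hat z+v$, the upper bound in \eqref{eq:sandwich} gives
\[
    \lambda\norm{x^0-\hat x}_{T^{-1}}^2
    \le2\kappa\Bigl(\lambda^2\norm{x-\hat x}^2+\lambda^2\sum_{j\ge1}\frac{|z_j-\hat z_j+v_j|^2}{\eta_j}
    +\norm{z_0-\hat z_0+v_0}^2\Bigr)\le8\kappa\Psi .
\]
By \eqref{eq:D}, also $\lambda\norm{y^0-\hat y}_{\Sigma^{-1}}^2=\sum_j|z_j-\eta_j\hat y_j|^2/\eta_j\le2\Psi$. Thus \eqref{eq:M} yields
\[
    \tfrac12\norm{u^0-\hat u}_M^2\le10\kappa\Psi/\lambda=\nu\Psi/32 .
\]
With $\epsilon:=\Psi/32+\lambda^2C_0$, summing \eqref{eq:descent} now shows
\[
    \sum_{i=1}^{\nu}\Phi_\lambda(\omega^i)+\tfrac12\norm{u^\nu-\hat u}_M^2\le\nu\epsilon .
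\]
It follows that $\Phi_\lambda(\tilde\omega)\le\epsilon$ and $\norm{u^0-u^\nu}_M^2\le8\nu\epsilon$. Summing the second component of \eqref{eq:pp}, we see that the residual $\tilde v$ of $\tilde\omega$ satisfies $\nu\tilde v=K(x^0-x^\nu)-\Sigma^{-1}(y^0-y^\nu)$. Hence, by \eqref{eq:M},
\[
    \sum_{j\ge0}\frac{|\tilde v_j|^2}{\eta_j}=\frac{\norm{\tilde v}_\Sigma^2}{\lambda}\le\frac{8\epsilon}{\lambda\nu}\le\frac\epsilon{16}.
\]

The new state $\omega^+$ has $\eta^+\ge\eta/16$. Therefore
\[
    R(\omega^+)\le\sum_{j\ge0}\frac{16}{\eta_j}\Bigl(\frac{|v_j|^2}{256}+|\tilde v_j|^2\Bigr)\le\frac{R(\omega)}8+\epsilon,
    \qquad
    \Phi_\lambda(\omega^+)\le\frac{\Phi_\lambda(\omega)}{16}+\epsilon .
\]
Together these give $\Psi_{\lambda/2}(\omega^+)\le\frac3{16}\Psi+2\lambda^2C_0$. The initial state has $\Psi_1\le n+m\le32C_0$. By induction, $\Psi\le32C_04^{-k}$ at the start of stage $k$. Inserting this into \eqref{eq:J-Psi} proves \eqref{eq:rate}.
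\end{proof}

\section{Block-diagonal step lengths and visibility}
\label{sec:block}

We now look for a matrix $B$ with a local inverse. For an edge $e$ in group $j$, put $w_e:=\alpha_j^2/\eta_j$. Then
\[
    \norm{x}_S^2=\norm{x}^2+\sum_ew_e|\nabla_ex|^2,\qquad 0\le w_e\le\lambda^{-2}.
\]
Given a partition of $\Omega$ into blocks, we take for $B$ twice the block-diagonal part of $S$. Calling an edge \emph{cut} if it joins two different blocks, we have
\begin{equation}
    \label{eq:B}
    \frac12\norm{x}_B^2=\norm{x}^2+\sum_{e\text{ not cut}}w_e|\nabla_ex|^2+\sum_{e=\{p,q\}\text{ cut}}w_e(x_p^2+x_q^2).
\end{equation}
Clearly $S\le B$. For the upper bound in \eqref{eq:sandwich}, we have to control the last sum.

For a set $E$ of edges, let $\Lambda_\ell(E)$ consist of the pixels whose component in the graph $(\Omega,E)$ has at least $\ell$ pixels. We say that \emph{large flat regions are visible} if there are constants $\ell\ge2$ and $C_V$, independent of $s$, such that
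\begin{equation}
    \label{eq:visible}\tag{V}
    \sum_{p\in\Lambda_\ell(E)}x_p^2\le C_V\Bigl(\norm{Ax}^2+\sum_{e\in E}|\nabla_ex|^2\Bigr)
    \quad\text{for all $E$ and $x$.}
\end{equation}
With $\ell=1$ this would be strong convexity. With $\ell\ge2$ the null space of $A$ may be large, but none of its elements may be a non-zero constant on $\ell$ connected pixels.

We adapt the partition to the weights. For $t\ge0$, let $E_t:=\{e\mid w_e>t\}$. Any two components of the graphs $(\Omega,E_t)$, $t\ge0$, are nested or disjoint, and every single pixel occurs as one. Among those with fewer than $\ell$ pixels, the maximal ones therefore partition $\Omega$. We call this the \emph{$\ell$-partition}. To find the block of a pixel, one lowers $t$ for as long as its component has fewer than $\ell$ pixels. This involves only the weights within distance $\ell$.

\begin{theorem}
\label{thm:visible}
Suppose \eqref{eq:visible} holds. At every stage of Algorithm \ref{alg:main}, define $B$ by \eqref{eq:B} with the $\ell$-partition. Then \eqref{eq:sandwich} holds with $\kappa=\lceil2+4dC_V\rceil$. Each iteration costs $O(n)$ operations, and $N$ iterations have radius $O(N)$. For admissible data, at the end of every stage,
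\[
    J(x)-J(\hat x)\le Cn/N^2 .
\]
In particular, $\Err(r)\le C/r^2$.
\end{theorem}

\begin{proof}
Let $e=\{p,q\}$ be cut, and $0\le t<w_e$. The component of $(\Omega,E_t)$ that contains $p$ and $q$ lies in no block, so it has at least $\ell$ pixels. Each pixel has $2d$ edges. Thus
\[
    \sum_{e=\{p,q\}\text{ cut}}w_e(x_p^2+x_q^2)
    \le2d\int_0^{\lambda^{-2}}\sum_{p\in\Lambda_\ell(E_t)}x_p^2\,dt
    \le2dC_V\Bigl(\lambda^{-2}\norm{Ax}^2+\sum_ew_e|\nabla_ex|^2\Bigr).
\]
With \eqref{eq:B} this proves \eqref{eq:sandwich}, so Theorem \ref{thm:main} applies. The blocks are connected, have fewer than $\ell$ pixels, and are determined locally. An iteration therefore costs $O(n)$, and moves information over a distance $O(\ell+\rho)$. For the bound on $\Err(r)$, we stop after the last stage that fits within radius $r$.
\end{proof}

\section{Convergence rates for deblurring and inpainting}
\label{sec:special}

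Our lower bounds use two observations. The first produces exact solutions for the constant weight $\alpha_j=1$. Call $y=(y_j)_{j\ge1}$ a \emph{subgradient field} of $x$ if $|y_j|\le1$ and $\iprod{y_j}{\nabla_jx}=|\nabla_jx|$ for all $j$. By \eqref{eq:oc},
\begin{equation}
    \label{eq:design}
    \text{if such a $y$ has $\nabla^*y=A^*g$, then $x$ solves \eqref{eq:problem} for $f=Ax+g$.}
\end{equation}
When $x$ and $f$ are bounded by a constant, a fixed rescaling makes the data admissible.

The second is a comparison. Suppose two sets of data, with solutions $\hat x$ and $\hat x'$, agree within distance $r+\rho$ of a set $D$. A method of radius $r$ then returns the same values of $Ax$ on $D$ for both. On one of them its squared error is at least
\begin{equation}
    \label{eq:compare}
    \frac14\sum_{p\in D}|(A\hat x-A\hat x')_p|^2 .
\end{equation}
For a randomised method the same holds in expectation.

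For deblurring, $Ax=a*x$, where the real kernel $a$ is supported in $[-\rho,\rho]^d$, with $\rho\ge1$ and $\norm{a}_1\le1$. Its transfer function is $\hat a(\xi)=\sum_pa_pe^{-\im\xi\cdot p}$. We assume $\hat a(0)\ne0$.

\subsection{When the transfer function has isolated zeros}

For $d=2$, we call a zero $\xi$ of $\hat a$ \emph{simple} if the real derivative of $\hat a\colon\R^2\to\mathbb{C}$ is invertible at $\xi$. We call it \emph{irrational} if $\xi\cdot v\notin2\pi\Z$ for all $v\in\Z^2\setminus\{0\}$.

\begin{theorem}
\label{thm:generic}
Suppose that $d=1$, or that $d=2$ and every zero of $\hat a$ is simple and irrational. Then \eqref{eq:visible} holds, and
\[
    c/r^2\le\Err(r)\le C/r^2 .
\]
For $d=2$ and every $\rho$, Lebesgue-almost every kernel satisfies the hypothesis.
\end{theorem}

\begin{example}
Zeros cannot in general be removed by perturbing the kernel. The average over the pixels $(0,0)$, $(1,0)$, and $(0,1)$ has the two simple zeros $\pm(2\pi/3,-2\pi/3)$. Every nearby kernel thus has exactly two zeros $\pm\xi$, and its factor of strong convexity tends to zero as the image grows. If $\xi$ is irrational, the proof below works with $\ell=3$, because $c_1z+c_2z^{-1}=1$ has at most two roots. Blocks of one or two pixels then suffice.
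\end{example}

The main step is to show that sums of irrational waves have no large connected level sets away from the level zero.

\begin{lemma}
\label{lem:waves}
Let $Z$ be a finite set of irrational frequencies, and let $\mathcal N$ be the complex span of the functions $p\mapsto e^{\im\xi\cdot p}$ on $\Z^2$, for $\xi\in Z$. There is $\ell\ge2$ such that no $\zeta\in\mathcal N$ equals $1$ on a connected set of $\ell$ pixels.
\end{lemma}

\begin{proof}
Call a finite self-avoiding lattice path \emph{invisible} if some $\zeta\in\mathcal N$ equals $1$ on it. This property is invariant under translation. If the lemma fails, there are arbitrarily long invisible paths. Consider the infinite sequences of unit steps all of whose initial paths are invisible. They form a compact, shift-invariant set, which is non-empty by K\"onig's lemma. By Birkhoff's recurrence theorem \cite[Chapter 1]{furstenberg}, it contains a sequence in which every initial word occurs again. Let $p_0=0,p_1,p_2,\dots$ be its path.

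The finite-dimensional affine spaces
\[
    \mathcal A_k:=\{\zeta\in\mathcal N\mid\zeta(p_0)=\dots=\zeta(p_k)=1\}
\]
are non-empty and decreasing. They are therefore constant from some index $k$ on. By recurrence there is $l\ge1$ with $p_{l+i}=v+p_i$ for $0\le i\le k$, where $v:=p_l\ne0$. If $\zeta\in\mathcal A_k=\mathcal A_{l+k}$, then $\zeta(\cdot+v)\in\mathcal A_k$. By induction, $\zeta(tv)=1$ for all integers $t\ge0$. But $e^{\im\xi\cdot v}\ne1$ for all $\xi\in Z$, so the Ces\`aro means of $\zeta(tv)$ tend to zero. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
We first find $\ell$ with the following property. For every connected $Q\subset\Z^d$ with $0\in Q$ and $|Q|=\ell$, there is $g^Q\in\mathbb{C}^Q$ such that
\begin{equation}
    \label{eq:filter}
    \sum_{q\in Q}g^Q_q=1,\qquad
    \Bigl|\sum_{q\in Q}g^Q_qe^{\im\xi\cdot q}\Bigr|\le C|\hat a(\xi)|\quad\text{for all }\xi .
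\end{equation}
For $d=1$, take $\ell=2\rho+1$ and a translate of $a/\hat a(0)$. For $d=2$, the claim is trivial if $\hat a$ has no zeros. Otherwise its zero set $Z$ is finite modulo $2\pi$, and $|\hat a(\xi)|\ge c\dist(\xi,Z)$, because the zeros are simple. Take $\ell$ from Lemma \ref{lem:waves}. The constant $1$ is then not in the restriction of $\mathcal N$ to $Q$. So some linear functional $g^Q$ is $1$ on this constant and vanishes on $\mathcal N$. The trigonometric polynomial in \eqref{eq:filter} vanishes on $Z$ and is Lipschitz, which gives \eqref{eq:filter}.

Now let $p\in\Lambda_\ell(E)$. There is $Q$ as above such that $p+Q$ is connected by edges of $E$. Since $g^Q$ sums to one,
\[
    x_p^2\le2\Bigl|\sum_{q\in Q}g^Q_qx_{p+q}\Bigr|^2+C\sum_{e\in E,\ \dist(e,p)\le\ell}|\nabla_ex|^2 .
\]
We sum over $p$. There are finitely many sets $Q$, so by Parseval's identity and \eqref{eq:filter} the first terms contribute at most $C\norm{Ax}^2$. This proves \eqref{eq:visible}. Theorem \ref{thm:visible} gives the upper bound.

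For the lower bound, let $L=4(r+\rho)$, and let $s$ be a multiple of $2L$. Let $\sigma$ be the square wave in the first coordinate that is alternately $1$ and $-1$ on runs of length $L$. Take $x\equiv t:=1/(2L)$ and $g=-t\hat a(0)\sigma$. Partial summation of $A^*g$ in the first coordinate gives $y$ with $\nabla^*y=A^*g$ and $|y_j|\le1$. By \eqref{eq:design}, $x$ solves \eqref{eq:problem} for $f=t\hat a(0)(1-\sigma)$. For a quarter of the pixels, this $f$ vanishes within distance $r+\rho$. Comparing with $f=0$ through \eqref{eq:compare} gives $\Err(r)\ge t^2\hat a(0)^2/16$.

It remains to prove genericity. Almost every $\hat a$ is non-zero on $\{0,\pi\}^2$. At any other $\xi$, the real-linear map $a\mapsto\hat a(\xi)$ is onto $\mathbb{C}$. The parametric transversality theorem \cite[Chapter 2]{gp} therefore shows that, for almost every $a$, zero is a regular value of $\hat a$. It shows the same for the restriction of $\hat a$ to each of the countably many curves $\{\xi\cdot v\in2\pi\Z\}$. A map from a curve to the plane has zero as a regular value only if it omits zero. All zeros are thus simple and irrational.
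\end{proof}

\subsection{When the transfer function vanishes on an axis}

If $\hat a(\theta,0)=0$, the null space contains a wave that is constant along every column. We use these columns to transmit a change of the data.

\begin{theorem}
\label{thm:axis}
Let $d=2$, let the TV be anisotropic, and suppose $\hat a$ has a zero on a coordinate axis. Then
\[
    c/r\le\Err(r)\le C/r .
\]
The lower bound holds already for a fixed constant weight $\alpha_j\equiv\alpha$.
\end{theorem}

\begin{remark}
If a separable transfer function $\hat a_1(\xi_1)\hat a_2(\xi_2)$ has a zero, it has one on an axis. For separable kernels, anisotropic deblurring can therefore be accelerated by a local method if and only if it is uniformly strongly convex to begin with.
\end{remark}

\begin{proof}
The upper bound is \eqref{eq:basic-rate}. For the lower bound, let $\hat a(\theta,0)=0$, take $\alpha_j=1$, and write pixels as $(k,l)$.

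\emph{A background solution.}
The trigonometric polynomial $\hat a(\cdot,0)$ has finitely many zeros, and the sets $\Xi_q=\{\xi\in\R/2\pi\Z\mid e^{\im q\xi}=-1\}$ are disjoint for different powers of two $q$. Fix such a $q>2\rho$ with $\hat a(\cdot,0)\ne0$ on $\Xi:=\Xi_q\cup\{0\}$. Let $\sigma(k)=1$ for $0\le k<q$, and $\sigma(k+q)=-\sigma(k)$. Let $h$ be either $0$ or $(1+\sigma)/2$; we choose later. Then $\sigma$, $h$, and $1-h$ are combinations of the waves $e^{\im\xi k}$, $\xi\in\Xi$.

For $\xi\in\Xi$, the operator $A^*$ acts on $e^{\im\xi k}\chi(l)$ by convolving $\chi$ with a finite sequence of non-zero sum. The convolution of all these sequences is real and non-zero. Let $\psi$ be its autocorrelation, normalised by $\psi(0)=1$. Then $\psi$ has finite support, and $|\psi(l)|<1$ for $l\ne0$. By construction, both $\sigma(k)$ and
\[
    \psi(l-h(k))=(1-h(k))\psi(l)+h(k)\psi(l-1)
\]
are images under $A^*$ of bounded $2q$-periodic functions of $k$. The first preimage is independent of $l$, and the second has finite support in $l$.

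Take $L=r+C$ with $C$ large, and let $s$ be a large multiple of $8qL$. Everything below is extended with period $4L$ in $l$. Put $U:=\{h(k)<l\le h(k)+2L\}$, and let $\tau$ be periodic with $\tau(k+1)-\tau(k)=\sigma(k)$. For a sequence $\zeta(k)$ with $|\zeta|\le1$, set
\[
    x^\zeta:=4\tau(k)+(1+\zeta(k))\one_U,
    \qquad
    y^0:=\bigl(\sigma(k),\ \psi(l-h(k))-\psi(l-h(k)-2L)\bigr).
\]
The horizontal differences of $x^\zeta$ have the sign $\sigma$. Its vertical differences vanish except on the edges that enter and leave $U$, where $y^0$ is $1$ and $-1$, respectively. So $y^0$ is a subgradient field of every $x^\zeta$, and its modulus is at most $1-c$ on all other vertical edges. As $\nabla^*$ commutes with $A^*$, we have $\nabla^*y^0=A^*g$ with $|g|\le C$. By \eqref{eq:design}, $x^0$ solves \eqref{eq:problem} for $f^0:=Ax^0+g$.

\emph{A perturbation.}
Let $\phi$ equal $A(\zeta\one_U)$ on the rows $|l|\le\rho+1$, and zero on the rest of the period. Put
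\[
    v(k,l):=\phi(k,l)-\phi(k,l-L)+\phi(k,l-2L)-\phi(k,l-3L).
\]
The sum of $A^*v$ over a vertical segment of $U$ is
\[
    \sum_{l>h(k)}A^*\phi(k,l)-\sum_lA^*\phi(k,l)+\sum_{l\le h(k)}A^*\phi(k,l)=0,
\]
where the sums run over $|l|\le2\rho+1$. The sum over a full period vanishes too, and hence so does the sum over a vertical segment of the complement of $U$. Partial summation along the columns gives a vertical field $y'$ with $\nabla^*y'=-A^*v$ and $|y'|\le C\norm{\zeta}_\infty$. It vanishes on the edges that enter and leave $U$. If $\norm{\zeta}_\infty\le\epsilon$ for a small constant $\epsilon$, then $y^0+y'$ is a subgradient field of $x^\zeta$. Thus $x^\zeta$ solves \eqref{eq:problem} for
\[
    f^\zeta:=f^0+A(\zeta\one_U)-v .
\]

Take $\zeta(k)=\epsilon\cos\theta k$ or $\zeta(k)=\epsilon\sin\theta k$, for $0\le k<s$. Then $A\zeta=0$, except within distance $\rho$ of the seam $k=0$. Away from the seam we therefore have $f^\zeta=f^0$ on the rows $|l|<L-\rho-1$. On the rows $|l|\le\rho+1$, however, $Ax^\zeta-Ax^0=\phi$.

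\emph{The size of $\phi$.}
On these rows, the functions $\phi$ for the two choices of $h$ differ by $A(\zeta\one_{\{\sigma=1,\ l=1\}})$. Let $p$ be a point of the support of $a$ with least first coordinate. Since $q>2\rho$, this difference equals $a_p\zeta(k)$ at the pixel $(k,1)+p$, whenever $k\in2q\Z$. As $\cos^2+\sin^2=1$, one of the four choices of $h$ and $\zeta$ gives $\sum\phi^2\ge cs$ over each vertical period. For large $s$ this remains true if we discard the $O(r)$ columns near the seam. Now \eqref{eq:compare} gives a squared error of at least $cs\cdot s/(4L)$. All images are bounded by a constant, so a fixed rescaling finishes the proof.
\end{proof}

\subsection{When $A$ is a random projection}

For inpainting, $A$ is the projection onto the known pixels, and $\rho=0$. Let $d=2$, and let each pixel be missing independently with probability $\mu\in(0,1)$. The method and the data may both depend on the whole mask. In the definition of $\Err(r)$ we take the expectation over the mask before the limit in $s$.

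Let $\mu_c\approx0.593$ be the site percolation threshold of $\Z^2$. We use two classical facts.
\begin{enumerate}
\item[(i)] If $\mu<\mu_c$, the probability that a path of missing pixels leads from the origin to distance $r$ is at most $Ce^{-cr}$ \cite{ab,menshikov}.
\item[(ii)] If $\mu>\mu_c$, the largest number of vertex-disjoint paths of missing pixels that cross an $r\times r$ square from left to right has expectation at least $cr$ \cite[Chapter 11]{kesten}.
\end{enumerate}

\begin{theorem}
\label{thm:inpainting}
If $\mu<\mu_c$, then $\Err(r)\le C/r^2$, and Algorithm \ref{alg:main} attains \eqref{eq:rate} with $\kappa=24$ at an expected cost of $O(n)$ per iteration. If $\mu>\mu_c$ and the TV is anisotropic, then $c/r\le\Err(r)\le C/r$.
\end{theorem}

\begin{remark}
This is the only lower bound in which we use non-constant weights $\alpha_j$. We do not know whether the threshold is the same for a constant weight, and we do not treat $\mu=\mu_c$.
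\end{remark}

\begin{proof}
Let $\mu<\mu_c$. As blocks we take the single known pixels and the \emph{holes}, that is, the connected components of missing pixels. Every cut edge $e=\{p,q\}$ has a known endpoint $q$, and $x_p^2+x_q^2\le2|\nabla_ex|^2+3x_q^2$. So \eqref{eq:B} gives $B\le4S+24\lambda^{-2}A^*A$, and Theorem \ref{thm:main} applies. By (i), the size of the hole at a given pixel has moments bounded uniformly in $s$. Inverting and applying $B$ therefore costs $O(n)$ in expectation.

To bound the radius we use the standard sprinkling argument. Choose $\delta>0$ with $\mu+\delta<\mu_c$, and delete each known pixel independently with probability $\delta$. A path with at most $c_1r$ known pixels becomes entirely missing with probability at least $\delta^{c_1r}$. Call a pixel \emph{bad} if such a path leads from it to distance $r$. By (i), this has probability at most $C\delta^{-c_1r}e^{-cr}$, which decays exponentially if $c_1$ is small.

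In one iteration, information moves a bounded number of grid steps, and across at most one hole. After $N\le c_2r$ iterations, with $c_2$ small, the output at a pixel that is not bad depends only on the data within distance $r$. At bad pixels we return $0$ instead, with error at most $1$. This is a method of radius $r$, with expected error $O(r^{-2})$ per pixel.

Now let $\mu>\mu_c$. Tile $\Omega$ by rectangles of width $r+2$ and height $r$. In the central square of each, choose a largest family of disjoint crossings, using only the mask in that square. Extend each crossing by one pixel to the left and one to the right. Keep it if both new pixels are known, which has conditional probability $(1-\mu)^2$. By (ii), we obtain at least $cn/r$ disjoint paths in expectation.

Put $\alpha_e=1$ on the edges of these paths, and $\alpha_e=0$ elsewhere. Let $f$ be an independent fair bit $\gamma\in\{0,1\}$ at the right end of each path, and zero elsewhere. The image that equals $\gamma/2$ on each path and zero elsewhere is a minimiser, as a constant dual flow of size $\gamma/2$ along the path verifies \eqref{eq:oc}. The data are admissible. The two ends of a path are more than $r$ apart, so the output at the left end is independent of that path's bit. Its mean squared error is at least $1/16$. Summing over the paths gives $\Err(r)\ge c/r$. The upper bound is \eqref{eq:basic-rate}.
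\end{proof}

\section{Two examples with isotropic regularisers}
\label{sec:examples}

We finish with the two models tested in \cite{vp}: isotropic TV deblurring and TGV$^2$ denoising, both with constant regularisation parameters.

\subsection{Motion deblurring}

For deblurring, the algorithms of \cite{vp} apply functions of $A^*A$ through the Fourier transform. These operators are not local in general. For horizontal motion blur, however, they act on each row separately, so the next theorem covers them.

\begin{theorem}
\label{thm:motion}
Let $d=2$, let the TV be isotropic, and let $A$ average $q\ge5$ consecutive pixels of a row. Consider any method whose output on a row depends only on the data in the rows within distance $r$. For a fixed constant weight $\alpha$, and on arbitrarily large grids, there are admissible data on which $\norm{A(x-\hat x)}^2\ge cn/r$.
\end{theorem}

\begin{proof}
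Take $\alpha_j=1$ and $L=r+2$. We work with period $2q$ in $k$ and period $2L$ in $l$. Let $U$ consist of the columns $k\equiv0,1\pmod q$, together with the pixels $k\equiv2\pmod q$ of the rows $l=0$ and $l=L$. Both $U$ and its complement are unions of vertical stripes.

The \emph{cell} at $(k,l)$ is $\{(k,l),(k+1,l),(k,l+1)\}$. It meets at most one stripe of each kind. Call it \emph{flat} if it lies in one stripe. Each stripe is connected by the edges of flat cells. For $U$, use the cells at $(0,l)$ for all $l$, and those at $(1,0)$ and $(1,L)$. For the complement, use the cells in the columns $3,\dots,q-2$, and those at $(2,l)$ with $l\not\equiv0,-1\pmod L$.

Set
\[
    x^0:=(-1)^{\lfloor k/q\rfloor}\one_U,\qquad x^1:=x^0+\tfrac12\bigl(\one_U-2/q\bigr).
\]
Let $y^0$ be zero on flat cells and $\nabla x^0/|\nabla x^0|$ on the others. On every cell $\nabla x^1=(1\pm\frac12)\nabla x^0$, so $y^0$ is a subgradient field of both images. The function $\nabla^*y^0$ changes sign under the shift $k\mapsto k+q$. On sequences with this symmetry $A^*$ is invertible, since its multiplier vanishes only where $e^{\im q\xi}=1$. Hence $\nabla^*y^0=A^*g$ with $|g|\le C$, and $x^0$ solves \eqref{eq:problem} for $f^0:=Ax^0+g$.

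Let $\phi_l$ be $1/(2q)$ on row $l$ and zero elsewhere. Then $A(x^1-x^0)=\phi_0+\phi_L$. The function $v:=\phi_0-\phi_L$ satisfies $A^*v=v$. On each stripe it has sum zero, and its positive part has sum at most $1/2$. Routing it along spanning trees of the stripes, we get $y'$ supported on flat cells, with $\nabla^*y'=-v$ and all entries at most $1/2$ in modulus. Thus $y^0+y'$ is a subgradient field of $x^1$. By \eqref{eq:design}, $x^1$ solves \eqref{eq:problem} for $f^1:=f^0+2\phi_L$.

The data differ only on row $L$, while $Ax^1-Ax^0=1/(2q)$ on row $0$. As in \eqref{eq:compare}, the error per pixel is at least $1/(32q^2L)$ for one of them. We rescale by a constant and repeat the images periodically.
\end{proof}

\subsection{TGV$^2$ denoising}

Let $d=2$. With forward differences and pointwise Euclidean norms, TGV$^2$ denoising \cite{bkp} is the problem
\begin{equation}
    \label{eq:tgv}
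    \min_{u,w}\ \frac12\norm{u-f}^2+\alpha\norm{\nabla u-w}_1+\beta\bigl\|\tfrac12(\nabla w+\nabla w^T)\bigr\|_1 .
\end{equation}
It is strongly convex in the whole image $u$. Nevertheless the auxiliary field $w$ can transmit information across a striped texture of any width.

\begin{theorem}
\label{thm:tgv}
Let $\beta>\alpha/2>0$ and $\delta:=\min\{\alpha,\beta-\alpha/2\}$. There is $C=C(\alpha,\beta)$ with the following property. For every $r\ge1$ there are $s\le Cr$, an $s\times s$ image $f$, and a shift $k_0$, such that $f$ and a solution $(\hat u,\hat w)$ of \eqref{eq:tgv} are bounded by $C$, and for all $l$,
\[
    f(k+k_0,l)=f(k,l)\quad(|k|\le r),
    \qquad\text{but}\qquad
    |\hat u(k_0,l)-\hat u(0,l)|=\delta .
\]
Consequently every method of radius $r$ has $\norm{u-\hat u}^2\ge\delta^2n/(4Cr)$ on $f$ or on its shift by $k_0$. The same holds for all periodic repetitions of $f$.
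\end{theorem}

\begin{remark}
The parameters in the experiments of \cite{vp} satisfy $\beta>\alpha/2$, so the $O(1/N)$ term cannot be removed there. A translation-invariant method fails on the single image $f$, since it returns the same values on the columns $0$ and $k_0$. This remains true if its step lengths and other scalar parameters are chosen with knowledge of the whole image. Line searches and adaptive restarts therefore do not help.
\end{remark}

\begin{remark}
For one-dimensional signals the same proof applies, and the condition on $\beta$ is sharp. Indeed, the difference operator has norm at most $2$ on $\ell^1$. If $\beta\le\alpha/2$, then $w=\nabla u$ is optimal, and \eqref{eq:tgv} reduces to a strongly convex problem.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:tgv}]
We take all variables independent of $l$, with $w=(w_k,0)$ and dual variables $(p_k,0)$ and $\operatorname{diag}(q_k,0)$. Writing $d_k=u_{k+1}-u_k$ and $\Sign=\partial|\cdot|$, the optimality conditions of \eqref{eq:tgv} become
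\begin{equation}
\label{eq:tgv-oc}
\begin{aligned}
    f_k&=u_k+p_{k-1}-p_k,&\qquad p_k&\in\alpha\Sign(d_k-w_k),\\
    p_k&=q_{k-1}-q_k,& q_k&\in\beta\Sign(w_{k+1}-w_k).
\end{aligned}
\end{equation}

We first give two bounded solutions on all of $\Z$ with the same data. Let $u^0$ have the differences $d_0=0$ and $d_k=3\delta(-1)^k$ for $k\ne0$, with $u^0_0=0$. For $t\in\{0,\delta\}$, set
\[
    u^t:=u^0+t(\one_{\{1\}}-\one_{\{0\}}),\qquad
    w^t_k:=2t,\qquad
    q^t_k:=-\tfrac\alpha2(-1)^k+t\one_{\{k\ge0\}} .
\]
Then $|q^t_k|\le\beta$. For $k\ne0$ we have $p^t_k=\alpha(-1)^k$, and $d^t_k-w^t_k$ has the sign $(-1)^k$. For $k=0$ we have $p^t_0=\alpha-t$ and $d^t_0=w^t_0$. The terms in $t$ cancel from $u^t_k+p^t_{k-1}-p^t_k$. Both choices of $t$ thus solve \eqref{eq:tgv-oc} with the same $f$, although $u^0_0-u^\delta_0=\delta$.

Now restrict both solutions to $|k|\le r+2$. Place the two pieces on a cycle, first $t=0$ and then $t=\delta$, each followed by a gap. In the gaps put $d_k=w_k$, so that any $|p_k|\le\alpha$ is allowed. Let $q$ move within $[-\beta,\beta]$, in steps of at most $\alpha$, to $\beta$ in the first gap and to $-\beta$ in the second. From there let it move on to the value $q^t_{-r-3}$ required by the next piece. Gaps of length $O(1+\beta/\alpha)$ suffice. Let $w$ rise by $2\delta$ at a site of the first gap where $q=\beta$, fall by $2\delta$ at a site of the second where $q=-\beta$, and be otherwise constant.

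At the last two indices of each piece, $p$ takes the values $\alpha$ and $-\alpha$. We may therefore increase $d_k$ at one of them, or decrease it at the other. A bounded change of this kind makes $u$ arrive at the next piece with the prescribed value. Defining $f$ by the first equation of \eqref{eq:tgv-oc}, we obtain a bounded periodic solution, with period $s\le Cr$. On the indices $|k|\le r$ of each piece, $u$ and $f$ are unchanged. We take for $k_0$ the shift between the centres of the two pieces.

Finally, a method of radius $r$ returns the same column $0$ for $f$ and for its shift. The two solutions differ by $\delta$ on that column. On one of the two images the squared error is therefore at least $s\delta^2/4=\delta^2n/(4s)$. In a periodic repetition, the same argument applies to each period.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{ab} M.~Aizenman and D.~J.~Barsky, Sharpness of the phase transition in percolation models, \emph{Comm. Math. Phys.} 108 (1987).

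\bibitem{bt} A.~Beck and M.~Teboulle, Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems, \emph{IEEE Trans. Image Process.} 18 (2009).

\bibitem{bkp} K.~Bredies, K.~Kunisch, and T.~Pock, Total generalized variation, \emph{SIAM J. Imaging Sci.} 3 (2010).

\bibitem{bcll} S.~Bubeck, M.~B.~Cohen, Y.~T.~Lee, and Y.~Li, An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time, \emph{STOC} (2018), arXiv:1711.01328.

\bibitem{cp11} A.~Chambolle and T.~Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, \emph{J. Math. Imaging Vision} 40 (2011).

\bibitem{cp16} A.~Chambolle and T.~Pock, On the ergodic convergence rates of a first-order primal-dual algorithm, \emph{Math. Program.} 159 (2016).

\bibitem{clo} Y.~Chen, G.~Lan, and Y.~Ouyang, Optimal primal-dual methods for a class of saddle point problems, \emph{SIAM J. Optim.} 24 (2014).

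\bibitem{furstenberg} H.~Furstenberg, \emph{Recurrence in Ergodic Theory and Combinatorial Number Theory}, Princeton University Press, 1981.

\bibitem{gp} V.~Guillemin and A.~Pollack, \emph{Differential Topology}, Prentice-Hall, 1974.

\bibitem{hy} B.~He and X.~Yuan, Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective, \emph{SIAM J. Imaging Sci.} 5 (2012).

\bibitem{kesten} H.~Kesten, \emph{Percolation Theory for Mathematicians}, Birkh\"auser, 1982.

\bibitem{kpr} V.~Kolmogorov, T.~Pock, and M.~Rolinek, Total variation on a tree, \emph{SIAM J. Imaging Sci.} 9 (2016), arXiv:1502.07770.

\bibitem{lfp} J.~Liang, J.~Fadili, and G.~Peyr\'e, Local linear convergence analysis of primal-dual splitting methods, \emph{Optimization} 67 (2018).

\bibitem{abip} T.~Lin, S.~Ma, Y.~Ye, and S.~Zhang, An ADMM-based interior-point method for large-scale linear programming, arXiv:1805.12344.

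\bibitem{linial} N.~Linial, Locality in distributed graph algorithms, \emph{SIAM J. Comput.} 21 (1992).

\bibitem{menshikov} M.~V.~Menshikov, Coincidence of critical points in percolation problems, \emph{Soviet Math. Dokl.} 33 (1986).

\bibitem{ox} Y.~Ouyang and Y.~Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, \emph{Math. Program.} 185 (2021), arXiv:1808.02901.

\bibitem{pc11} T.~Pock and A.~Chambolle, Diagonal preconditioning for first order primal-dual algorithms in convex optimization, \emph{ICCV} (2011).

\bibitem{rt} P.~Rebeschini and S.~Tatikonda, Locality in network optimization, \emph{IEEE Trans. Control Netw. Syst.} 6 (2019).

\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T.~Lee, and L.~Massouli\'e, Optimal algorithms for non-smooth distributed optimization in networks, \emph{NeurIPS} (2018).

\bibitem{valkonen-block} T.~Valkonen, Block-proximal methods with spatially adapted acceleration, \emph{Electron. Trans. Numer. Anal.} 51 (2019).

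\bibitem{valkonen-interior} T.~Valkonen, Interior-proximal primal-dual methods, \emph{Appl. Anal. Optim.} 3 (2019).

\bibitem{vp} T.~Valkonen and T.~Pock, Acceleration of the PDHGM on strongly convex subspaces, arXiv:1511.06566.

\bibitem{vo} C.~R.~Vogel and M.~E.~Oman, Iterative methods for total variation denoising, \emph{SIAM J. Sci. Comput.} 17 (1996).

\bibitem{ye} Z.~Ye, T.~M\"ollenhoff, T.~Wu, and D.~Cremers, Optimization of graph total variation via active-set-based combinatorial reconditioning, arXiv:2002.12236.

\bibitem{zcv} Y.~Zhou, S.~Cipolla, and P.~T.~Vuong, A barrier primal dual hybrid gradient method for solving linear programming problems, arXiv:2608.26667.

\end{thebibliography}

\end{document}
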